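# Local asymptotic mixed normality property for diffusion processes observed at frequencies of different orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a smooth elliptic two-dimensional diffusion on a fixed time interval. Its first component is observed about $n$ times and its second, nonsynchronously, $m$ times, where $m\to\infty$ and $m=o(n)$. The times are independent of the process. Under conditions on the times and on the limiting information, we prove local asymptotic mixed normality in two cases: the longest gap of the second component is $o(n^{-1/3})$, or the volatility of the first component has a nowhere vanishing derivative in the second. In the latter case, for equidistant or Poisson times, the rate is $(n\wedge m\sqrt n)^{1/2}$ for the parameters of that volatility and $(m\vee\sqrt n)^{1/2}$ for the other diffusion parameters. We compute the information below, at and above the threshold $m\asymp\sqrt n$, and we construct an efficient estimator under an identifiability condition. If the derivative has simple zeros, the times are equidistant and $(n\log n)^{1/3}\ll m\ll\sqrt n$, the first normalization gains a logarithmic factor and the information becomes an integral against a local time.

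## 1. Introduction

Let $(\Omega,\mathcal F,P)$ carry a two-dimensional standard Wiener process $W$, with augmented filtration $(\mathcal F_t)$ and $\mathcal F=\mathcal F_1$. Let $Z=(X,Y)$ solve
$$dZ_t=\mu(t,Z_t,\theta_*)\,dt+b(t,Z_t,\theta_*)\,dW_t,\qquad Z_0=z_0,\quad t\in[0,1].\tag{1.1}$$
The unknown $\theta_*$ lies in a product $\Theta=\Theta_1\times\Theta_2$ of bounded open convex sets. We write $\theta=(\alpha,\beta)$, where $\alpha$ collects the parameters that enter the variance of $X$. We observe $X$ at about $n$ times and $Y$ at $m$ other times.

Such data arise in finance because different securities trade at different moments. Hayashi and Yoshida [8] showed how to estimate a covariation without synchronizing the data, and Ogihara and Yoshida [18] developed a quasi-likelihood theory. Liquidity also varies greatly between securities, so $m$ can be much smaller than $n$. We ask how precisely $\theta_*$ can then be estimated. The appropriate notion is due to Jeganathan [11].

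**Definition 1.1.** A family $\{P_{\theta,n}\}$ has the *local asymptotic mixed normality* (LAMN) property at $\theta_*$, with rate matrices $D_n$, if there are statistics $\mathcal S_n,\Gamma_n$ such that, under $P_{\theta_*,n}$ and for every $u$,
$$\log\frac{dP_{\theta_*+D_n^{-1}u,n}}{dP_{\theta_*,n}}=u^\star\mathcal S_n-\frac12u^\star\Gamma_nu+o_p(1),\tag{1.2}$$
and $(\mathcal S_n,\Gamma_n)$ converges in law to $(\Gamma^{1/2}\mathcal N,\Gamma)$. Here $\star$ is transposition, $\Gamma$ is almost surely positive definite, and $\mathcal N$ is standard normal and independent of $\Gamma$.

LAMN implies the minimax bound of [11]: for all estimators $V_n$ and all nondecreasing $l$ with $l(0)=0$,
$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|u|\le R}E_{\theta_*+D_n^{-1}u}\big[l(|D_n(V_n-\theta_*)-u|)\big]\ge E\big[l(|\Gamma^{-1/2}\mathcal N|)\big].\tag{1.3}$$

For synchronous observations, LAMN is due to Dohnal [2] and Gobet [7]. Ogihara [15] proved it for nonsynchronous observations of (1.1), and showed that the estimators of [18] are efficient. In his theorem all parameters have one rate $\sqrt{b_n}$, and the gaps of both components must be $o_p(b_n^{-9/10})$. Local asymptotic normality is known for nonsynchronous data with noise or with a growing horizon when the diffusion coefficient is deterministic [16, 17]. Integrated and degenerate diffusions are treated in [4, 5].

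The aim of this paper is to prove LAMN when the two frequencies have different orders. There is a phase transition at $m\asymp\sqrt n$. Suppose that the coefficients are smooth and elliptic, the variance of $X$ has a nowhere vanishing derivative in $Y$, the information is nondegenerate, and the times are equidistant or Poisson. Then the rates are as follows.

| | $\sqrt n\ll m\ll n$ | $m\asymp\sqrt n$ | $1\ll m\ll\sqrt n$ |
|---|---|---|---|
| $\alpha$ | $\sqrt n$ | $\sqrt n$ | $(m\sqrt n)^{1/2}$ |
| $\beta$ | $\sqrt m$ | $n^{1/4}$ | $n^{1/4}$ |

Below the threshold, the volatility parameter of the liquid component cannot be estimated at rate $\sqrt n$. On the other hand, the correlation can be estimated faster than the number of observations of the illiquid component suggests. Both effects arise because the squared increments of $X$ measure $Y$, with time resolution $n^{-1/2}$. We give the information in closed form and, under an identifiability condition, an estimator that attains (1.3). The quasi-maximum likelihood estimator can miss even the optimal rate (Example 2.1). When the derivative has zeros, the information on $\alpha$ can concentrate on them (Theorem 2.3). We do not treat such zeros when the longest gap of $Y$ fails to be $o(n^{-1/3})$.

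Several features have antecedents. Hoffmann [9] found the rate $n^{1/4}$ for an unobserved volatility. Kalnina and Xiu [12] estimate the leverage effect both without a volatility instrument and with one observed at high frequency. Our information for $\beta$ below the threshold has the form found by Gloter and Jacod [6] for noisy observations. Our statistics adapt the local trigonometric coefficients of Reiß [19] and Bibinger et al. [1], and the exponential weights of Foster and Nelson [3].

The proof in [15] uses tightness of the likelihood ratio of the completed, synchronous data. This fails here, because the completed data can carry information of a larger order. We work with scores instead. The observed score is the conditional expectation of the complete score, as in the theory of information loss [13]. We subtract from the complete score a divergence in the unobserved values of $Y$, which leaves this conditional expectation unchanged. For a suitable vector field, what remains is asymptotically a function of the observations.

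Section 2 states the results. Section 3 develops the integration by parts. Section 4 proves the LAMN property and efficiency. The information is evaluated in the Appendix.

## 2. Main results

We write $x^{\otimes2}=xx^\star$ and $\langle A,B\rangle=\operatorname{tr}(AB^\star)$. Put $z=(x,y)$, $a=bb^\star$ and
$$c=a^{11},\qquad \varrho=a^{12}/c,\qquad v=a^{22}-\varrho^2c,\qquad \gamma=\partial_y\log c,\qquad \kappa=|\gamma|\sqrt{v/2},$$
$$\nu_0=\partial_\alpha\log c,\qquad \nu_1=\sqrt{c/v}\;\partial_\beta\varrho,\qquad \nu_2=\tfrac12\partial_\beta\log v.$$

**[A1]** The functions $\mu$ and $b$ are $C^\infty$ on $[0,1]\times\mathbb R^2\times\operatorname{clos}(\Theta)$, the matrix $a$ is positive definite, $c$ does not depend on $\beta$, and the solutions do not explode.

We observe $X$ at $0=S^0<S^1<\dots$, ending at $1$, and $Y$ at $0=T^0<\dots<T^m=1$. These times depend on $n$ and are deterministic; see Remark 2.1 for Poisson times. Let $P_{\theta,n}$ be the law of the observations.

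The union of all the times is the *grid*, and its intervals are *steps*. An *$X$-step* is a step at both ends of which $X$ is observed. The letter $J$ runs over the intervals $[T^{j-1},T^j]$. Let $h_J$ be the length of $J$ and $N_J$ its number of steps. Let $d(t)$ be the distance from the last $S^i\le t$ to the first $S^i\ge t$, and set
$$d_J=d(T^{j-1})+d(T^j),\qquad \bar\Delta=\max_i(S^i-S^{i-1}),\qquad \bar h=\max_Jh_J,\qquad A_n^0=\sum_J\frac{N_J}{1+\sqrt n\,h_J}.$$

**[A2]**

1. $\bar\Delta=o(n^{-3/4})$. For each $u>0$, uniformly in $t\in[0,1-un^{-1/2}]$, we have $n^{-1/2}\#\{i:t<S^i\le t+un^{-1/2}\}\to u$.
2. $\bar h\to0$, $\ \sum_J(1\wedge d_J/h_J)=o(m+\sqrt n)$, and $m+\sqrt n=o(A_n^0)$.

The first part says that $X$ is observed with intensity $n$. The second says that $Y$ is observed much less often. For equidistant times, $A_n^0\asymp n\wedge m\sqrt n$.

**[A3]** Either (i) $n\bar h^3\to0$, or (ii) $\gamma$ vanishes nowhere.

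If both alternatives hold, we fix one of them. For $\omega\ge0$ define the following functions, all equal to $1$ at $0$:
$$\varphi_0(\omega)=\frac{\tanh(\omega/2)}{\omega/2},\qquad \varphi_1(\omega)=\frac{1+\omega\coth\omega}2,\qquad \varphi_2(\omega)=\frac12+\frac{\omega\coth\omega}4+\frac{\omega^2}{4\sinh^2\omega}.$$
If $s$ is the left end of $J$, let $\hat Z_J$ consist of the last observation of $X$ at or before $s$, and of $Y_s$. Given numbers $A_n,B_n$, let $D_n=\operatorname{diag}(\sqrt{A_n}\,\mathrm{Id},\sqrt{B_n}\,\mathrm{Id})$. Let $\Gamma_n(t;\theta)$ be block diagonal with blocks
$$\Gamma_n^\alpha=\frac1{2A_n}\sum_{J\subset[0,t]}N_J\,\varphi_0(\omega_J)\,\nu_0^{\otimes2},\qquad \Gamma_n^\beta=\frac1{B_n}\sum_{J\subset[0,t]}\big\{\varphi_1(\omega_J)\nu_1^{\otimes2}+2\varphi_2(\omega_J)\nu_2^{\otimes2}\big\}.\tag{2.1}$$
Here $\omega_J=\sqrt n\,h_J\kappa$, and the coefficients are evaluated at $(s,\hat Z_J,\theta)$. Put $\Gamma_n(\theta)=\Gamma_n(1;\theta)$.

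**[A4]** $A_n^0=O(A_n)$ and $B_n\asymp m+\sqrt n$. At $\theta_*$, the sequence $A_n^{-1}\sum_JN_J\varphi_0(\omega_J)$ is tight, and there is a continuous process $\Gamma(t)$ such that $\Gamma_n(t;\theta_*)\to^p\Gamma(t)$ for every $t$.

**[H]** $\Gamma=\Gamma(1)=\operatorname{diag}(\Gamma^\alpha,\Gamma^\beta)$ is almost surely positive definite.

**Theorem 2.1.** *Assume [A1]–[A4]. Let $\Gamma_n=\Gamma_n(\theta_*)$, and let $\mathcal S_n=\mathcal S_n(\theta_*)$ be the statistic (2.5) below. Then (1.2) holds along every bounded sequence $u=u_n$, and $(\mathcal S_n,\Gamma_n)$ converges stably to $(\Gamma^{1/2}\mathcal N,\Gamma)$, with $\mathcal N$ independent of $\mathcal F$. In particular, LAMN holds under [H].*

Condition [A4] can be checked as follows.

**[B1]** $m\to\infty$, $m/n\to0$ and $\sqrt n/m\to\lambda\in[0,\infty]$. The empirical law of the pairs $(T^{j-1},m(T^j-T^{j-1}))$ converges to the product of Lebesgue measure and the law of a variable $\mathsf h>0$ with mean $1$.

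**Theorem 2.2.** *Assume [A1]–[A3] and [B1]. Then [A4] holds in the following cases. The integrands are evaluated at $(t,Z_t,\theta_*)$, and $\mathsf E$ integrates over $\mathsf h$ only.*

1. *If $\lambda<\infty$, then $A_n=n$, $B_n=m$, and*
$$\Gamma^\alpha=\frac12\int_0^1\mathsf E[\mathsf h\,\varphi_0(\lambda\kappa\mathsf h)]\,\nu_0^{\otimes2}dt,\qquad \Gamma^\beta=\int_0^1\Big\{\mathsf E[\varphi_1(\lambda\kappa\mathsf h)]\nu_1^{\otimes2}+2\mathsf E[\varphi_2(\lambda\kappa\mathsf h)]\nu_2^{\otimes2}\Big\}dt.$$
2. *If $\lambda=\infty$ and [A3](ii) holds, then $A_n=m\sqrt n$, $B_n=\sqrt n$, and*
$$\Gamma^\alpha=\int_0^1\frac{\nu_0^{\otimes2}}{\kappa}\,dt,\qquad \Gamma^\beta=\frac12\int_0^1\kappa\,(\nu_1^{\otimes2}+\nu_2^{\otimes2})\,dt.$$

**Lemma 2.1.** *Let $m\to\infty$, $m/n\to0$ and $\sqrt n/m\to\lambda$. The times $i/n$ and $j/m$ satisfy [A2] and [B1] with $\mathsf h=1$, and also [A3](i) if $\lambda<\infty$. Independent Poisson times of intensities $n$ and $m$, with $0$ and $1$ added, satisfy the same conditions in probability, with $\mathsf h$ exponential.*

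**Remark 2.1.** Theorems 2.1, 2.2 and 2.4 therefore also hold for Poisson times independent of $W$. Condition on the times, and pass to subsequences along which the conditions hold almost surely.

**Example 2.1.** Let $dX=e^{(\alpha+Y)/2}dW^1$ and $dY=\beta\,dW^1+\sqrt{1-\beta^2}\,dW^2$. Then
$$\Gamma=\operatorname{diag}\Big(\frac12,\frac{1+\beta^2}{(1-\beta^2)^2}\Big)\ \text{ if }\lambda=0,\qquad \Gamma=\operatorname{diag}\Big(\sqrt{\frac2{1-\beta^2}},\ \{2(1-\beta^2)\}^{-3/2}\Big)\ \text{ if }\lambda=\infty.$$
Suppose that $\beta=0$ is known, the times are equidistant, $m$ divides $n$ and $\lambda=\infty$. The estimator of [18] is the logarithm of $\sum_i(X_{i/n}-X_{(i-1)/n})^2e^{-Y'_i}$, where $Y_i'$ is the last observation of $Y$ up to time $(i-1)/n$. To first order its error is $\sum_j\int_{T^{j-1}}^{T^j}(e^{Y_t-Y_{T^{j-1}}}-1)dt+O_p(n^{-1/2})$. Multiplied by $m$, this converges in law to $N(1/4,1/3)$. The rate $m$ is slower than $(m\sqrt n)^{1/2}$.

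The integral of $1/\kappa$ diverges when the path meets a simple zero of $\gamma$. The next theorem describes what replaces it.

**Theorem 2.3.** *Assume [A1] and part 1 of [A2]. Let $T^j=j/m$, with $m/\sqrt n\to0$ and $m^3/(n\log n)\to\infty$. Suppose that, at $\theta_*$, $\nabla_z\gamma\ne0$ wherever $\gamma=0$. Then [A2]–[A4] hold with $A_n=m\sqrt n\log(\sqrt n/m)$ and $B_n=\sqrt n$. The matrix $\Gamma^\beta$ is as in part 2 of Theorem 2.2, and*
$$\Gamma^\alpha=2\int_0^1\nu_0^{\otimes2}\,d\mathcal L_t,\qquad \mathcal L_t=\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int_0^t1\{\kappa(s,Z_s,\theta_*)\le\varepsilon\}\,ds.$$

Here [H] requires the path to meet $\{\gamma=0\}$ almost surely, as it does for $c=\alpha+y^2$ and $Y_0=0$. The expansion (1.2) holds in any case.

We now define $\mathcal S_n(\theta)$. A *block* is an interval $[s,s+h]$ made of consecutive steps of one $J$. Within a block we denote the grid by $\tau_0<\dots<\tau_N$, and put
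$$\Delta_k=\tau_k-\tau_{k-1},\qquad r_k=(\tau_k-s)/h,\qquad \Delta X_k=X_{\tau_k}-X_{\tau_{k-1}},\qquad \chi_k=(\Delta X_k)^2/\Delta_k.$$
Increments of other sequences are written in the same way. The symbol $\sum'$ denotes a sum over $X$-steps.

*The statistic for $\alpha$.* Take the block $J$, and let hats denote evaluation at $(s,\hat Z_J,\theta)$. Define weights by
$$w_0=w_N=1,\qquad \frac{\Delta w_{k+1}}{\Delta_{k+1}}-\frac{\Delta w_k}{\Delta_k}=\hat\kappa^2w_k\quad(0<k<N).\tag{2.2}$$
Let $\vartheta=\partial_xc+\varrho\,\partial_yc$, and let $X^-,X^+$ be the first and last observations of $X$ in $J$. Put $V^-=c(s,X^-,Y_s,\alpha)-\hat\vartheta X^-$ and $V^+=c(s+h,X^+,Y_{s+h},\alpha)-\hat\vartheta X^+$. Set
$$\mathcal S_J^\alpha=\frac{\hat\nu_0}{2\hat c}{\sum_k}'w_{k-1}\big\{\chi_k-\hat\vartheta X_{\tau_{k-1}}-(1-r_{k-1})V^--r_{k-1}V^+\big\}.\tag{2.3}$$

*The statistic for $\beta$.* Fix an integer $L\ge2$. Call $J$ *short* if $\sqrt n\,h_J<1/L$, *long* if $\sqrt n\,h_J>2L$, and *medium* otherwise. A short or medium $J$ is one block. A long $J$ is cut at times $S^i$ into *long blocks* with $\sqrt n\,h\in[L/2,2L]$. The letter $I$ runs over all these blocks. Put
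$$\mathsf X(f)=h^{-1/2}{\sum}'f(r_{k-1})\Delta X_k,\qquad \mathsf Y=h^{-1/2}(Y_{s+h}-Y_s),\qquad \mathsf C(f)=N^{-1/2}{\sum}'f(r_{k-1})(\chi_k-\bar c).$$
Here $\bar c=\hat c$ on a medium block. On a long block, $\bar c$ is the average of $\chi_k$ over its $X$-steps. With $e_0=1$, $e_j(r)=\sqrt2\cos\pi jr$ and $f_j(r)=\sqrt2\sin\pi jr$, define
$$U_I=\begin{cases}(\mathsf X(1),\mathsf Y)&I\text{ short},\\ \big(\mathsf X(1),\mathsf Y,(\mathsf X(e_j),\mathsf C(f_j))_{1\le j\le L^3}\big)&I\text{ medium},\\ (\mathsf X(f_j),\mathsf C(e_j))_{1\le j\le L^3}&I\text{ long}.\end{cases}$$
Let $\Sigma_I(z,\theta)$ be the covariance matrix of $U_I$ in the following frozen model, whose coefficients are evaluated at $(s,z,\theta)$. The process $Z$ is a driftless Brownian motion with covariance $a$, and $\chi_k-\hat c$ is $\nabla_zc\cdot(Z_{\tau_{k-1}}-Z_s)$ plus independent centred noise of variance $2c^2$.

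We estimate the state by $\hat Z_I=\hat Z_J$, with one exception. Under [A3](ii), for a long block that is not the first in its $J$, we take $\hat Z_I=(X_s,\hat Y)$, where $c(s,X_s,\hat Y,\alpha)$ equals the value $\bar c$ of the preceding block. Set
$$\mathcal S_I^\beta=\big\langle H_I(\hat Z_I,\theta),\,U_I^{\otimes2}-\Sigma_I(\hat Z_I,\theta)\big\rangle,\qquad H_I=\tfrac12\Sigma_I^{-1}(\partial_\beta\Sigma_I)\Sigma_I^{-1}.\tag{2.4}$$
Short blocks with $d_J>h_J/2$ are discarded, that is, we put $H_I=0$. A term is also set to zero if $\hat Y$ or $\Sigma_I^{-1}$ does not exist. Finally,
$$\mathcal S_n(\theta)=D_n^{-1}\Big(\sum_J\mathcal S_J^\alpha,\ \sum_I\mathcal S_I^\beta\Big),\tag{2.5}$$
where $L=L_n\to\infty$ sufficiently slowly. The sequence $L_n$ is chosen in Section 4.3. Given $D_n$, it does not depend on $\theta_*$.

**Theorem 2.4.** *Assume [A1]–[A4] and [H]. Let $\tilde\theta_n$ be an estimator such that $D_n(\tilde\theta_n-\theta_*)$ is tight, rounded so that $D_n\tilde\theta_n$ has integer coordinates. Put*
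$$\hat\theta_n=\tilde\theta_n+D_n^{-1}\Gamma_n(\tilde\theta_n)^{-1}\mathcal S_n(\tilde\theta_n).$$
*Then $D_n(\hat\theta_n-\theta_*)$ converges stably to $\Gamma^{-1/2}\mathcal N$, and $\hat\theta_n$ attains the bound (1.3) for bounded continuous $l$.*

**[H′]** Almost surely, the ratios
$$\int_0^1\frac{|c(t,Z_t,\alpha)-c(t,Z_t,\alpha_*)|^2}{|\alpha-\alpha_*|^2}\,dt\qquad\text{and}\qquad\int_0^1\frac{|a(t,Z_t,\alpha_*,\beta)-a(t,Z_t,\theta_*)|^2}{|\beta-\beta_*|^2}\,dt$$
are bounded away from zero for $\alpha\ne\alpha_*$ and $\beta\ne\beta_*$.

**Lemma 2.2.** *In both cases of Theorem 2.2, an estimator $\tilde\theta_n$ as in Theorem 2.4 exists under [H′].*

## 3. Preliminary results

### 3.1. Some fundamental results

The first lemma turns an approximation of scores into an approximation of likelihood ratios.

**Lemma 3.1.** *Let $p_r=p_0+\int_0^r\ell_up_u\,du$, $0\le r\le1$, be probability densities. If $|T|+|G|\le M$ on a set $E$, then*
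$$\int_E|p_1-p_0e^{T-G/2}|\le e^{2M}\int_0^1\!\!\int_E|\ell_r-T+rG|\,p_r\,dr.$$

*Proof.* The derivative in $r$ of $p_re^{-rT+r^2G/2}$ is $(\ell_r-T+rG)p_re^{-rT+r^2G/2}$. Integrate. ∎

We next localize. Fix $K\in\mathbb N$ and $\theta^\circ\in\Theta$. Take $\iota\in C_b^\infty(\mathbb R)$ with $\iota'>0$ and $\iota(x)=x$ on $[-K,K]$. Take a smooth $\phi:\mathbb R^2\to[0,1]$ with compact support $\mathcal K$ that equals $1$ on $[-K,K]^2$. In $\mu$ and $b$, replace $(x,y,\theta)$ by
$$\big(\iota(x),\ \iota(y),\ \theta^\circ+\phi(x,y)(\theta-\theta^\circ)\big).$$
The coefficients are unchanged on $[-K,K]^2$. On a small closed ball $\Theta_0$ around $\theta^\circ$ they satisfy the following condition.

**[A1′]** [A1] holds, $\mu$ and $b$ are bounded with all their derivatives, $a$ is uniformly elliptic, and $a$ does not depend on $\theta$ for $z\notin\mathcal K$. Under [A3](ii), $\gamma$ still vanishes nowhere.

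Until the proof of Theorem 2.1 we assume [A1′], [A2], [A3], $A_n^0=O(A_n)$ and $B_n\asymp m+\sqrt n$. In particular,
$$B_n=o(A_n),\qquad \sum_JN_J=O(n),\qquad N\le C(nh+\sqrt n)\ \text{ for every block}.\tag{3.1}$$
After a rotation of $W$, the martingale parts of $dX$ and $dY$ are $\sqrt c\,dW^1$ and $\varrho\sqrt c\,dW^1+\sqrt v\,dW^2$.

On a block or step that starts at $s$, we write $E_s=E[\,\cdot\,|\mathcal F_s]$. The notation $F=O(x)$ means $E_s[|F|^q]^{1/q}\le C_qx$ for every $q$, and $o(1)$ is understood in the same norms. These estimates are uniform over blocks and states, and are taken with $L$ fixed. The letter $C$ denotes constants that do not depend on $L$.

### 3.2. Estimates for transition densities

Let $p_k(z,\Delta z;\theta)$ be the density of $\Delta Z_k$ given $Z_{\tau_{k-1}}=z$. Put $\Lambda_k=\partial_y\log p_k$ and $\Lambda_k'=\partial_{\Delta y}\log p_k$, evaluated along the process. Put also
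$$(\xi_k,\zeta_k)=\Delta W_k/\sqrt{\Delta_k},\qquad Q_k=(\xi_k\zeta_k,\ \zeta_k^2-1).$$
For $*\in\{\alpha,\beta,y\}$, let $\mathbf k^*=(\sqrt{c/v}\,\partial_*\varrho,\ \frac12\partial_*\log v)$. In a term indexed by $k$, coefficients are evaluated at $(\tau_{k-1},Z_{\tau_{k-1}},\theta)$ unless we say otherwise.

**Lemma 3.2.** *With conditionally centred remainders,*
$$\partial_*\log p_k=\tfrac12(\partial_*\log c)(\xi_k^2-1)+\mathbf k^*\cdot Q_k+O(\sqrt{\Delta_k}),\qquad \Lambda'_k=-\frac{\zeta_k}{\sqrt{v\Delta_k}}+O(1).$$

*Proof.* We follow the method of [7]. The process $\mathsf Z^\varepsilon_r=\varepsilon^{-1}(Z_{t+\varepsilon^2r}-z)$ solves
$$d\mathsf Z_r^\varepsilon=\varepsilon\mu(t+\varepsilon^2r,z+\varepsilon\mathsf Z_r^\varepsilon,\theta)\,dr+b(t+\varepsilon^2r,z+\varepsilon\mathsf Z_r^\varepsilon,\theta)\,d\tilde W_r,$$
and this equation also makes sense for $\varepsilon=0$. In every Malliavin–Sobolev norm, $\mathsf Z_1^\varepsilon$ is smooth in $(z,\theta,\varepsilon)$ with bounded derivatives. Its inverse Malliavin matrix has uniformly bounded moments [14, Chapter 2].

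By the integration by parts formula, each first logarithmic derivative of its density equals $E[\mathcal H^\varepsilon|\mathsf Z_1^\varepsilon]$, for a Skorokhod integral $\mathcal H^\varepsilon=\mathcal H^0+O(\varepsilon)$. Since $\mathsf Z_1^0=b\tilde W_1$, the variable $\mathcal H^0$ is a polynomial $\mathcal P(\mathsf Z_1^0)$, and so it is the Gaussian logarithmic derivative. Moreover $\mathcal P(\mathsf Z_1^\varepsilon)=\mathcal H^0+O(\varepsilon)$. Hence $E[\mathcal H^\varepsilon|\mathsf Z_1^\varepsilon]=\mathcal H^0+O(\varepsilon)$. Take $\varepsilon=\sqrt{\Delta_k}$ and differentiate
$$-\frac12\log(cv)-\frac{(\Delta x)^2}{2c\Delta_k}-\frac{(\Delta y-\varrho\Delta x)^2}{2v\Delta_k}.$$
The exact derivatives and the leading terms are both centred. ∎

Put $V_t=c(t,Z_t,\alpha)$ and $\tilde\chi_k=\chi_k-V_{\tau_{k-1}}$. Itô's formula gives
$$\tilde\chi_k=V_{\tau_{k-1}}(\xi_k^2-1)+O(\sqrt{\Delta_k}),\qquad E_{\tau_{k-1}}\tilde\chi_k=O(\Delta_k),\qquad E_{\tau_{k-1}}\tilde\chi_k^2=2V_{\tau_{k-1}}^2+O(\Delta_k).\tag{3.2}$$

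### 3.3. Integration by parts in the unobserved variables

Let $\mathcal O_n$ be the $\sigma$-field of the observations. The score of all the grid values of $Z$ is $\sum_k\partial_\theta\log p_k$. The score $\bar\ell_n(\theta)$ of the observations is its conditional expectation given $\mathcal O_n$.

Fix a block and write $y_k=Y_{\tau_k}$. A *field* is a sequence $\eta=(\eta_k)_{k=0}^N$, with $\eta_0=0$, of functions of the grid values of $Z$ up to time $s+h$. We require them to be $C^1$ in $y_1,\dots,y_N$ and to have, with these derivatives, polynomial growth. A field is *pinned* if $\eta_N=0$. Define
$$\delta(\eta)=\sum_{k=1}^N\Big\{\eta_{k-1}\Lambda_k+\Delta\eta_k\,\Lambda'_k+\frac{\partial\eta_k}{\partial y_k}\Big\},\qquad \partial_\eta F=\sum_{k=1}^N\eta_k\frac{\partial F}{\partial y_k}.$$
Then
$$\delta(F\eta)=F\delta(\eta)+\partial_\eta F.\tag{3.3}$$

**Lemma 3.3.** *We have $E_s\delta(\eta)=0$. If $\eta$ is pinned, then $E[\delta(\eta)|\mathcal O_n]=0$.*

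*Proof.* With $p=\prod_{k=1}^Np_k$, we have $\delta(\eta)p=\sum_k\partial_{y_k}(\eta_kp)$, and each term is integrable. This gives the first claim. If $\eta_N=0$, only $y_1,\dots,y_{N-1}$ are differentiated. These variables are unobserved and occur in no other factor of the joint density. Integrating them out gives the second claim. ∎

We write $F\equiv F'$ if $F-F'$ is a sum of divergences of pinned fields. Then $F$ and $F'$ have the same conditional expectation given $\mathcal O_n$.

For an adapted field, the summands of $\delta(\eta)$ are martingale differences, by integration by parts over one step. Suppose that
$$\Delta\eta_k=u_k+g_k^1\sqrt{v/c}\,\Delta X_k+g_k^2(\Delta Y_k-\varrho\Delta X_k)\tag{3.4}$$
with predictable $u_k$ and $g_k=(g_k^1,g_k^2)$. By Lemma 3.2, the $k$th summand is
$$\eta_{k-1}\Lambda_k-\frac{u_k\zeta_k}{\sqrt{v\Delta_k}}-g_k\cdot Q_k+O\big(|u_k|+|g_k|\sqrt{\Delta_k}\big).\tag{3.5}$$
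We denote by $\eta^g$ the field (3.4) with $u=0$, and by $r$ the field $(r_k)$.

A sum $\sum g_k\cdot Q_k$ typically has order $\sqrt N$. The next lemma shows that only a bounded part of it is visible in the observations.

**Lemma 3.4.** *Suppose that $Nh=O(1)$. Let $g$ be predictable, with $g_k=O(1)$ and $\partial_rg_k=O(h^{-1/2})$. Let $F=O(1)$, $\partial_rF=O(h^{-1/2})$ and $\partial_{\eta^g}F=O(1)$. Then $F\sum_kg_k\cdot Q_k\equiv O(1)$.*

*Proof.* The Burkholder–Davis–Gundy inequality gives $\eta_k^g=O(\sqrt h)$ and $\sum\eta^g_{k-1}\Lambda_k=O(\sqrt{Nh})$. The derivative $\partial_r\eta^g_N$ is $\sum g_k^2\Delta r_k$ plus a sum of the $\Delta Z_k$ with predictable weights $O(h^{-1/2})$, so it is $O(1)$. By (3.5), $\delta(r)=O(h^{-1/2})$.

The field $\eta=\eta^g-\eta_N^gr$ is pinned. By (3.3) and (3.5),
$$\delta(\eta)=\delta(\eta^g)-\eta^g_N\delta(r)-\partial_r\eta_N^g=-\sum_kg_k\cdot Q_k+O(1).\tag{3.6}$$
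Finally $\partial_\eta F=O(1)$, and we apply (3.3) to $F\eta$. ∎

## 4. The proof of LAMN property

Let $\theta=(\alpha,\beta)$ and $\theta'=(\alpha',\beta')$ be sequences in $\Theta_0$ such that $D_n(\theta-\theta')$ is bounded. The process has parameter $\theta$, and the statistics are computed at $\theta'$. We show that the complete score and the statistics reduce to the same martingale. Vector identities are proved componentwise.

### 4.1. The parameter $\alpha$

Fix $J=[s,s+h]$. Under [A3](ii), if $\hat Z_J\notin\mathcal K$, then $\hat\nu_0=0$ and (2.3) vanishes whatever the weights are. In that case we use $\hat\kappa=1$ in (2.2). Thus $\hat\kappa\ge1/C$ under (ii). Put
$$n_J=\sum_{k=0}^{N-1}w_k,\qquad \psi_l=\sum_{k=0}^{N-1}w_k(1_{\{l\le k\}}-r_k),\qquad \|\psi\|^2=\sum_{l=1}^N\psi_l^2\Delta_l.$$
The maximum principle gives $0<w_k\le1$, so $|\psi_l|\le n_J\le N$. For every sequence $F$,
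$$\sum_{k<N}w_k\{F_k-(1-r_k)F_0-r_kF_N\}=\sum_l\psi_l\Delta F_l.\tag{4.1}$$
We also have
$$\sum_l\psi_l\Delta_l=0,\qquad \Delta w_l=-\hat\kappa^2\psi_l\Delta_l,\qquad n_J=\sum_{k<N}w_k^2+\hat\kappa^2\|\psi\|^2.\tag{4.2}$$
The first identity is (4.1) with $F_k=\tau_k$. For the second, the sequences $\Delta w_l/\Delta_l$ and $-\hat\kappa^2\psi_l$ have the same increments by (2.2), and both have mean zero for the weights $\Delta_l$. The third is (4.1) with $F=w$.

**Lemma 4.1.** *Uniformly in $J$, $\ n_J=(1+o(1))N\varphi_0(\sqrt n\,h\hat\kappa)$.*

*Proof.* We may assume $\hat\kappa>0$. Fix a small $u>0$. If $\sqrt n\,h<u$, then $N\le2u\sqrt n$ for large $n$, and $1-w_k\le\hat\kappa^2hN\le Cu^2$. Both sides are then $N(1+O(u^2))$.

Let $\sqrt n\,h\ge u$. By (2.2) and (4.2), $n_J$ is the minimum of
$$\sum_{k<N}f(\tau_k)^2+\hat\kappa^{-2}\int_Jf'^2$$
over $f\in H^1(J)$ equal to $1$ at both ends. If the sum is replaced by $n\int_Jf^2$, the minimizer is a hyperbolic cosine and the minimum is $nh\varphi_0(\sqrt n\,h\hat\kappa)$. Cut $J$ into cells of length between $un^{-1/2}$ and $2un^{-1/2}$. By [A2],
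$$\Big|\sum_{k<N}f(\tau_k)^2-n\int f^2\Big|\le o(1)\,n\int f^2+Cu\sqrt n\int|ff'|\le(o(1)+Cu)\Big(n\int f^2+\hat\kappa^{-2}\int f'^2\Big).$$
Also $N=(1+o(1))nh$. Let $u\downarrow0$. ∎

Fix $M>0$ and let $E_n=\{\sum_Jn_J\le MA_n\}$. Under (ii) this is the whole space for large $M$. Let $1_J$ indicate that the sum of the $n_{J'}$ up to and including $J$ is at most $MA_n$. This variable is both $\mathcal F_s$-measurable and $\mathcal O_n$-measurable. Define $\ell_J^\alpha=\sum_k\partial_\alpha\log p_k$ and
$$\mathcal M_J^\alpha=\frac{\hat\nu_0}2\sum_{k=1}^N\Big\{w_{k-1}(\xi_k^2-1)+\hat\gamma\sqrt{\hat v}\,\psi_k\sqrt{\Delta_k}\,\zeta_k\Big\}.$$
By (4.2), $E_s(\mathcal M_J^\alpha)^{\otimes2}=\frac12n_J\hat\nu_0^{\otimes2}$.

**Lemma 4.2.** *With remainders measured in $L^1$,*
$$\sum_J1_J\ell_J^\alpha\equiv\sum_J1_J\mathcal M_J^\alpha+o(\sqrt{A_n}),$$
$$\sum_J1_J\mathcal S_J^\alpha=\sum_J1_J\Big\{\mathcal M_J^\alpha+\tfrac12n_J\hat\nu_0^{\otimes2}(\alpha-\alpha')\Big\}+o(\sqrt{A_n}).$$

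*Proof. Step 1: the size of the errors.* Put $\varepsilon_J^2=\bar h+n^{-1/2}+|\hat Z_J-Z_s|^2$. On $J$, every smooth coefficient differs from its hatted value by $O(\varepsilon_J)$. Since $\bar\Delta=o(n^{-3/4})$, we have $E\max_J\varepsilon_J^2=O(\bar h+n^{-1/2})$. Define
$$R_J^2=\varepsilon_J^2(n_J+\|\psi\|^2)+(1+\sqrt n\,h)+\bar\Delta n_J^2+\Big[\varepsilon_J^2N(1+hn_J)+(1+\sqrt n\,h)hn_J\Big],$$
where the bracket is present only under (i). We claim that
$$E\sum_J1_JR_J^2=o(A_n).\tag{4.3}$$
We always have $\sum_J(1+\sqrt n\,h_J)=m+\sqrt n=o(A_n)$. Under (ii), the claim follows from $\|\psi\|^2\le Cn_J$ and $n_J\le C\sqrt n$.

Under (i), use $\|\psi\|^2\le hNn_J$ and $N\le C(n\bar h+\sqrt n)$, together with
$$(\bar h+n^{-1/2})\,\bar h\,(n\bar h+\sqrt n)\to0,\qquad \bar\Delta(n\bar h+\sqrt n)\to0.$$
These bounds handle every term except $E\sum\varepsilon_J^2N_J=O(n\bar h+\sqrt n)$. That term is $o(A_n)$, because $n/(1+\sqrt n\,\bar h)=O(A_n)$ and $\sqrt n\,\bar h^2\to0$.

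*Step 2: the score.* Under (i), take $\eta_k=-\frac12\hat\nu_0\hat\gamma\hat v\sum_{l\le k}\psi_l\Delta_l$. By (4.2), this field is pinned, $\hat\nu_0+\hat\gamma\eta_k=\hat\nu_0w_k$, and $\eta_k^2\le Chn_J$. Lemma 3.2 and (3.5) give
$$\ell_J^\alpha+\delta(\eta)=\sum_k\Big\{\tfrac12(\nu_0+\gamma\eta_{k-1})(\xi_k^2-1)-\frac{u_k\zeta_k}{\sqrt{v\Delta_k}}+g_k\cdot Q_k\Big\}+O(R_J),\tag{4.4}$$
with $u_k=\Delta\eta_k$ and $g_k=\mathbf k^\alpha+\eta_{k-1}\mathbf k^y$.

Under (ii), the function $\nu_0/\gamma$ belongs to $C_b^\infty$. We take the pinned field $\eta_k=-(1-w_k)(\nu_0/\gamma)(\tau_k,Z_{\tau_k},\theta)$. By Taylor's formula it has the form (3.4) with $u_k=(\nu_0/\gamma)\Delta w_k$, up to a term $O(\Delta_k)$ whose $y_k$-derivative is $O(\sqrt{\Delta_k})$. This term changes (3.5) by a centred $O(\sqrt{\Delta_k})$. So (4.4) holds again, now with $g_k$ a smooth function of $Z_{\tau_{k-1}}$ that is bounded with its derivatives. Here $\nu_0+\gamma\eta_{k-1}=\nu_0w_{k-1}$.

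In both cases, by (4.2), replacing the coefficients by their hatted values turns the first two terms of (4.4) into $\mathcal M_J^\alpha+O(R_J)$.

For the third term, cut $J$ into at most $C(1+\sqrt n\,h)$ blocks of length at most $2n^{-1/2}$. Apply Lemma 3.4 with $F=1$ on each. Each block leaves $O(1+\sqrt{hn_J})$ under (i) and $O(1)$ under (ii). These remainders are martingale differences by Lemma 3.3, so their sum is $O(R_J)$.

Thus $\ell_J^\alpha\equiv\mathcal M_J^\alpha+O(R_J)$. The remainder is centred given $\mathcal F_s$, and (4.3) proves the first assertion.

*Step 3: the statistic.* First modify (2.3) by summing over all steps, and by replacing $V^\pm$ with the values of $V_t-\hat\vartheta X_t$ at the ends of $J$. By (4.1), the result is
$$\frac{\hat\nu_0}{2\hat c}\sum_k\big\{w_{k-1}\tilde\chi_k+\psi_k\,\Delta(V-\hat\vartheta X)_k\big\}.$$
The martingale part of $d(V-\hat\vartheta X)$ is $(\vartheta-\hat\vartheta)\sqrt c\,dW^1+c\gamma\sqrt v\,dW^2$. By (3.2), the last display is therefore $\mathcal M_J^\alpha+O(R_J)$. Its conditional mean is $O(h+h\|\psi\|)$, because $\sum\psi_k\Delta_k=0$ removes the drift frozen at $s$.

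We undo the modification in three stages.

- Omitting the first or the last step changes the sum by $O(1)$, with conditional mean $O(h)$.
- Replacing the end values of $X$ by $X^\pm$ changes it by $O(n_J\sqrt{\bar\Delta})$, with conditional mean $O(n_J\bar\Delta)$.
- Replacing $\alpha$ by $\alpha'$ in $V^\pm$ adds $\frac12n_J\hat\nu_0^{\otimes2}(\alpha-\alpha')+O((\varepsilon_Jn_J+1)A_n^{-1/2})$.

The last remainder sums to $o(\sqrt{A_n})$ in $L^1$. The centred parts of the other errors do so by (4.3). For their conditional means, we use $\sum h=1$ and
$$\sum_J1_Jh\|\psi\|\le\Big(\sum_J1_JR_J^2\Big)^{1/2},\qquad \sum_J1_Jn_J\bar\Delta\le C\sqrt{MA_nn}\;\bar\Delta.\qquad∎$$

### 4.2. The parameter $\beta$

Let $U_I^\circ$ be the vector $U_I$ of the frozen model at $(s,Z_s,\theta)$, built from the increments of $W$ and the noise $c(\xi_k^2-1)$. Its conditional covariance is exactly $\Sigma_I(Z_s,\theta)$. With $H_I$ and $\Sigma_I$ evaluated at $(Z_s,\theta)$, put
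$$\ell_I^\beta=\sum_k\partial_\beta\log p_k,\qquad \mathcal M_I^\beta=\langle H_I,(U_I^\circ)^{\otimes2}-\Sigma_I\rangle,\qquad \mathcal I_I=\langle H_I,\partial_\beta\Sigma_I\rangle.$$

**Lemma 4.3.** *For large $n$, the matrices $\Sigma_I$ of the retained blocks are uniformly positive definite, and $E_s(\mathcal M_I^\beta)^{\otimes2}=\mathcal I_I+o(1)$. Moreover, $\sum_I\ell_I^\beta\equiv\sum_I\mathcal M_I^\beta+\mathcal R_n$, where*
$$E|\mathcal R_n|^2+E\sup_t\Big|\sum_{J\subset[0,t]}\sum_{I\subset J}\mathcal I_I-B_n\Gamma_n^\beta(t;\theta')\Big|\le(C/L+o(1))B_n.$$

*Proof.* Coefficients outside sums over $k$ are frozen at $(s,Z_s,\theta)$. Put $\omega=\gamma h\sqrt{nv/2}$ and $x_j=\omega/(\pi j)$. Every block satisfies $Nh=O(1)$.

*Step 1: a Gaussian experiment.* Let $G^1,G^2,G^3$ be independent Brownian motions on $[0,1]$, and write $G^i(f)=\int f\,dG^i$. For a parameter $t$ near $0$, let $\Upsilon=t\nu_1G^1+(1+t\nu_2)G^2$. Consider the experiment in which one observes
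$$G^1,\qquad \Upsilon_1,\qquad d\Xi_r=\omega\Upsilon_r\,dr+dG_r^3.$$
We have $\Upsilon_r-r\Upsilon_1=\sum_{j\ge1}\Upsilon(e_j)f_j(r)/(\pi j)$. So the observation is equivalent to the independent pairs $(G^1(e_j),O_j)_{j\ge0}$, where $O_0=\Upsilon_1$ and $O_j=x_j\Upsilon(e_j)+G^3(f_j)$. Their scores at $t=0$ are
$$\mathsf s_0=\nu_1G^1_1G^2_1+\nu_2\big((G_1^2)^2-1\big),\qquad \mathsf s_j=\nu_1\frac{x_jG^1(e_j)O_j}{1+x_j^2}+\nu_2\frac{x_j^2(O_j^2-1-x_j^2)}{(1+x_j^2)^2}.$$
The information of the $j$th pair is $q_j\nu_1^{\otimes2}+2q_j^2\nu_2^{\otimes2}$, where $q_0=1$ and $q_j=\omega^2/(\omega^2+\pi^2j^2)$. The identity $\sum_{j\in\mathbb Z}(\omega^2+\pi^2j^2)^{-1}=\omega^{-1}\coth\omega$ and its derivative give
$$\sum_{j\ge0}q_j=\varphi_1(|\omega|),\qquad \sum_{j\ge0}q_j^2=\varphi_2(|\omega|).\tag{4.5}$$
Since $|\omega|\le CL$, the terms with $j>L^3$ contribute at most $C/L$.

At $t=0$, put $\bar O_j=x_jG^3(f_j)-G^2(e_j)$. Substituting $G^3(f_j)=(O_j+x_j\bar O_j)/(1+x_j^2)$ and $G^2(e_j)=(x_jO_j-\bar O_j)/(1+x_j^2)$, we find
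$$x_j\{\nu_1G^1(e_j)+\nu_2G^2(e_j)\}G^3(f_j)=\mathsf s_j+F_j\bar O_j-E[F_j\bar O_j],\tag{4.6}$$
where
$$F_j=\nu_1q_jG^1(e_j)+\nu_2\frac{x_j(x_j^2-1)O_j-x_j^2\bar O_j}{(1+x_j^2)^2}.$$

*Step 2: discrete counterparts.* On a block we use the same symbols for the random walks with increments
$$\Delta G_k^1=\sqrt{\Delta r_k}\,\xi_k,\qquad \Delta G^2_k=\sqrt{\Delta r_k}\,\zeta_k,\qquad \Delta G^3_k=(\xi_k^2-1)/\sqrt{2N},$$
and we put $G^i(f)=\sum f(r_{k-1})\Delta G^i_k$.

On medium and long blocks, [A2] gives $N\sim nh$ and $\max\Delta r_k\to0$, and the empirical law of the $r_k$ tends to the uniform law. Consider a quadratic form in these increments whose kernel is bounded and piecewise continuous. Its diagonal part has variance $o(1)$. The second moment of its off-diagonal part is a Riemann sum. Hence, up to $o(1)$, the variances and covariances of such forms can be computed in the Gaussian model.

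In that model,
$$\mathsf X(f)=\sqrt c\,G^1(f),\qquad \mathsf Y=\varrho\sqrt c\,G_1^1+\sqrt v\,\Upsilon_1,\qquad \mathsf C(f)=\sqrt2\,c\,\Xi(f)+\sqrt n\,h\,\vartheta\sqrt c\int fG^1dr,$$
and the derivative in $t$ corresponds to the derivative in $\beta$.

For a medium block, the limit of $U_I^\circ$ is thus an invertible linear image, not depending on $t$, of the pairs with $0\le j\le L^3$. Its score is $\sum_{j\le L^3}\mathsf s_j$.

For a long block, it is such an image of the independent pairs
$$\big(G^1(f_j),\ -x_j\Upsilon(f_j)+G^3(e_j)\big),\qquad 1\le j\le L^3.$$
These have the same informations as the pairs of Step 1 with the same indices. The score of a statistic is the conditional expectation of the full score. Its squared distance from $\sum_{j\ge0}\mathsf s_j$ is therefore the loss of information, which is at most $C$.

For a retained short block, the $X$-steps cover a fraction at least $1-d_J/h_J\ge1/2$ of $J$. For every short block, $\mathcal M_I^\beta-\mathsf s_0$ has $L^2$ norm at most $C(1\wedge d_J/h_J)^{1/2}$.

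These descriptions prove the first sentence of the lemma. They also prove the bound on the information, as follows.

- A short interval contributes an error at most $C/L^2+C(1\wedge d_J/h_J)^{1/2}$.
- A medium interval contributes at most $C/L+o(1)$, by (4.5).
- The functions $\varphi_1(\omega)-\omega/2$ and $\varphi_2(\omega)-\omega/4$ are bounded. So a long interval contributes at most $C$ per block, and there are at most $2\sqrt n/L$ long blocks.
- Changing the point of evaluation to that of (2.1) costs $(1+\sqrt n\,h_J)O(\varepsilon_J)$ for each $J$.

*Step 3: reduction of the score.* Since $c$ does not depend on $\beta$, we have $\ell_I^\beta=\sum g_k\cdot Q_k+O(\sqrt h)$ with $g=\mathbf k^\beta$. For this $g$,
$$\eta_k^g=\sqrt{vh}\,(\nu_1G^1+\nu_2G^2)_{r_k}+O(h),\qquad \partial_r\eta_N^g=\nu_2+O(\sqrt h).$$
Also $\delta(r)=\sum r_{k-1}\Lambda_k-G_1^2/\sqrt{vh}+O(1)$. Adding the divergence (3.6), we obtain
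$$\ell_I^\beta\equiv\mathsf s_0+\sum_k(\eta^g_{k-1}-r_{k-1}\eta_N^g)\Lambda_k+O(\sqrt h).\tag{4.7}$$

We need versions of the $G^i(f)$ that are functions of the grid values of $Z$. With $c,\varrho,v$ frozen at $s$, take
$$\frac{\sum f(r_{k-1})\Delta X_k}{\sqrt{ch}},\qquad \frac{\sum f(r_{k-1})(\Delta Y_k-\varrho\Delta X_k)}{\sqrt{vh}},\qquad \frac{\sum f(r_{k-1})(\chi_k/V_{\tau_{k-1}}-1)}{\sqrt{2N}}.$$
They differ from $G^1(f),G^2(f),G^3(f)$ by $O(\sqrt h)$. Their derivatives along a field $\eta$ are
$$0,\qquad \frac{\sum f(r_{k-1})\Delta\eta_k}{\sqrt{vh}},\qquad -\frac{\sum f(r_{k-1})\,\eta_{k-1}\gamma\,\chi_k/V_{\tau_{k-1}}}{\sqrt{2N}}.\tag{4.8}$$
Hence they satisfy the conditions on $F$ in Lemma 3.4.

Expand $\Lambda_k$ in (4.7) by Lemma 3.2. The terms that contain $Q_k$ are
$$\sqrt h\sum_k\frac{\eta^g_{k-1}}{\sqrt h}\,\mathbf k^y\cdot Q_k-\sqrt h\,\frac{\eta_N^g}{\sqrt h}\sum_kr_{k-1}\mathbf k^y\cdot Q_k.$$
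In the second term we replace $\eta_N^g/\sqrt h$ by the version of $\sqrt v(\nu_1G_1^1+\nu_2G_1^2)$, at a cost $O(h\sqrt N)=O(\sqrt h)$. By Lemma 3.4, both terms are then $\equiv O(\sqrt h)$. Let $\mathsf B_r$ be the bridge $(\nu_1G^1+\nu_2G^2)_r-r(\nu_1G^1+\nu_2G^2)_1$. We have shown that
$$\ell_I^\beta\equiv\mathsf s_0+\gamma\sqrt{vNh/2}\,\sum_k\mathsf B_{r_{k-1}}\Delta G_k^3+O(\sqrt h).\tag{4.9}$$

On a short block, the middle term has $L^2$ norm at most $C\sqrt{Nh}\le C/L$.

On the other blocks, its prefactor is $\omega+o(1)$. Expand $\mathsf B$ in the basis $(f_j)$. By Step 2, the middle term is the sum over $1\le j\le L^3$ of the left side of (4.6), up to an error whose second moment is at most $C\omega^2L^{-3}+o(1)\le C/L+o(1)$.

Consider the pinned field $\eta_k=\sqrt{vh}\,f_j(r_k)/(\pi j)$. By (3.5),
$$\delta(\eta)=\bar O_j+\sum_k\eta_{k-1}\mathbf k^y\cdot Q_k+o(1).$$
By (4.8), the derivatives along $\eta$ of the versions of $G^1(e_j),G^2(e_j),G^3(f_j)$ are $0,1,-x_j$, up to $o(1)$. These numbers are minus their Gaussian covariances with $\bar O_j$. Apply (3.3) to the version of $F_j$, and remove the $Q_k$ terms by Lemma 3.4. This gives
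$$F_j\bar O_j-E[F_j\bar O_j]\equiv o(1),$$
where the expectation is the Gaussian one. By (4.6), $\ell_I^\beta\equiv\sum_{j\le L^3}\mathsf s_j$, up to an error with second moment at most $C/L+o(1)$.

Now compare with $\mathcal M_I^\beta$ by Step 2. The second moment of the total remainder is at most $C/L^2+C(1\wedge d_J/h_J)+o(1)$ on a short block, $C/L+o(1)$ on a medium block, and $C+o(1)$ on a long block. The remainders are martingale differences by Lemma 3.3, so their second moments add. This proves the bound on $\mathcal R_n$. ∎

It remains to replace $U_I^\circ$ and $Z_s$ by observable quantities. We allow general weights, for use in the Appendix.

**Lemma 4.4.** *Let $\mathsf H_I(z)$ be matrix functions with uniformly bounded derivatives of every order, supported in a fixed compact set, and zero for discarded blocks. Then, in $L^1$,*
$$\sum_I\big\langle\mathsf H_I(\hat Z_I),U_I^{\otimes2}-\Sigma_I(\hat Z_I,\theta')\big\rangle=\sum_I\big\langle\mathsf H_I(Z_s),\,(U_I^\circ)^{\otimes2}-\Sigma_I+\partial_\beta\Sigma_I\,(\beta-\beta')\big\rangle+o(\sqrt{B_n}),$$
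*where $\Sigma_I$ is evaluated at $(Z_s,\theta)$ on the right.*

*Proof.* Each component of $U_I$ has the form
$$\sum_ku_k\tilde\chi_k+\int_If\cdot d(X,Y,V)+\varsigma_I.$$
Here $u_k=O(\sqrt h)$ and $f=O(h^{-1/2})$ are deterministic, and $f$ is constant on steps. The variable $\varsigma_I$ is $\mathcal F_s$-measurable. It vanishes except on medium blocks, where $|\varsigma_I|\le C\sqrt N|\hat c-V_s|$, so that $E\varsigma_I^2=O(\sqrt n(\bar\Delta+A_n^{-1}))$. The number of medium blocks is both $O(\sqrt n)$ and $O(A_n/\sqrt n)$. Hence
$$\sum_IE\varsigma_I^2=O(n\bar\Delta+1)=o(\sqrt{B_n}).$$

The differences $U_I-U_I^\circ$ and $\mathsf H_I(\hat Z_I)-\mathsf H_I(Z_s)$ tend to zero uniformly in every $L^q$; for the estimate $\hat Y$, see the last paragraph of this proof. There are $O(B_n)$ blocks. So the conditionally centred parts of the two sides differ by $o(\sqrt{B_n})$, and it suffices to compare conditional means.

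Centre $\tilde\chi_k$ and freeze the drifts at $s$. A component of $U_I$ becomes a martingale, plus an $\mathcal F_s$-measurable term $O(\sqrt h+|\varsigma_I|)$, plus $O(h)$. Consider the covariance of two such martingales. The mixed terms are $O(\Delta_k)$ per step, because $\xi_k^2-1$ is uncorrelated with $(\xi_k,\zeta_k)$. The other terms can be frozen at a cost $O(h)$, by (3.2) and because $E_sF(t,Z_t)-F(s,Z_s)=O(h)$ for smooth $F$. Therefore
$$E_sU_I^{\otimes2}=\Sigma_I(Z_s,\theta)+O(h+\varsigma_I^2).$$
Also,
$$\Sigma_I(Z_s,\theta)-\Sigma_I(Z_s,\theta')=\partial_\beta\Sigma_I\,(\beta-\beta')+O(A_n^{-1/2}+B_n^{-1}).$$
All these errors sum to $o(\sqrt{B_n})$ by (3.1). It remains to show that $\sum_I\Phi_I=o(\sqrt{B_n})$, where
$$\Phi_I=\big\langle\mathsf H_I(\hat Z_I),\ \Sigma_I(Z_s,\theta')-\Sigma_I(\hat Z_I,\theta')\big\rangle.$$

For the first block of a retained $J$, we have $E|\Phi_I|=O(\sqrt{d_J})$. Over retained intervals, $\sum\sqrt{d_J}\le(\sum d_J/h_J)^{1/2}=o(\sqrt{B_n})$. There remain $O(\sqrt n)$ long blocks.

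Under (i), $\Phi_I$ is linear in $Z_s-\hat Z_J$, with a bounded coefficient known at the start of $J$, up to $O(|Z_s-\hat Z_J|^2)$. Group the linear terms by $J$. The centred groups are martingale differences with second moments $O(nh_J^3)$. The total is $O(\sqrt n\,\bar h+\sqrt{n\bar\Delta})=o(n^{1/4})$ in $L^1$.

Under (ii), let $s^-$ be the start of the preceding block and $\bar c$ its average. By (3.2), $\bar c-V_s$ has order $n^{-1/4}$, and $E_{s^-}(\bar c-V_s)=O(n^{-1/2})$. The map $(x,y)\mapsto(x,c(s,x,y,\alpha'))$ is a diffeomorphism onto an open set, and $\mathsf H_I$ has compact support. So $\mathsf H_I(\hat Z_I)$ and $\Phi_I$, extended by zero, are smooth functions of $(Z_s,\bar c)$ with bounded derivatives. Moreover, $\Phi_I$ vanishes when $\bar c=c(s,Z_s,\alpha')$. Hence, for a bounded Lipschitz function $\Phi_I'$,
$$\Phi_I=\Phi_I'(Z_{s^-})(\bar c-V_s)+O(n^{-1/2}+A_n^{-1/2}).$$
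The sum is $O(1+\sqrt{n/A_n})=o(n^{1/4})$ in $L^1$. ∎

### 4.3. Completion of the proof

Let $\mathcal M_n=D_n^{-1}(\sum_J\mathcal M_J^\alpha,\sum_I\mathcal M_I^\beta)$.

**Proposition 4.1.** *We have*
$$\limsup_{n\to\infty}E_\theta\Big[1_{E_n}\Big(\big|D_n^{-1}\bar\ell_n(\theta)-\mathcal S_n(\theta')+\Gamma_n(\theta')D_n(\theta-\theta')\big|+\big|D_n^{-1}\bar\ell_n(\theta)-\mathcal M_n\big|\Big)\Big]\le\frac C{\sqrt L}.$$

*Proof.* Insert $1_J$ in all the sums that concern $\alpha$. This changes nothing on the event $E_n$, which belongs to $\mathcal O_n$. All errors below are at most $C/\sqrt L+o(1)$ in $L^1$.

By Lemmas 4.2 and 4.3, the normalized complete score is $\equiv\mathcal M_n$ up to such an error. By Lemmas 4.1–4.4 with $\mathsf H_I=H_I(\cdot,\theta')$, the variable $\mathcal M_n$ is within such an error of $\mathcal S_n(\theta')-\Gamma_n(\theta')D_n(\theta-\theta')$, which is $\mathcal O_n$-measurable. Take conditional expectations given $\mathcal O_n$ and use Lemma 3.3. ∎

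The sequences $\theta,\theta'$ were arbitrary, so the bound is uniform over $\theta,\theta'\in\Theta_0$ with $|D_n(\theta-\theta')|\le M$. For each $K$, the interiors of countably many balls $\Theta_0$ cover $\Theta$. We diagonalize over these balls and over integers $K,M$. This gives one sequence $L_n\to\infty$ along which the errors above, and those in the next proof, tend to zero. We use this sequence from now on.

*Proof of Theorem 2.1.* We first prove the stable convergence. Take $\theta=\theta'=\theta_*$, and let $\sigma_K$ be the exit time of $Z$ from $(-K,K)^2$. The original and localized processes agree up to $\sigma_K$. On $\{\sup|Z_t|<K-1\}$, their statistics agree with probability tending to one, since $\max_I|\bar c-V_s|\to^p0$ over the long blocks.

We use [10, Theorem 2.2.15]. It states that a martingale difference array in a Brownian filtration converges stably to a mixed normal law under three conditions, each in probability. The cumulative conditional covariances converge to a continuous process. The sum of the conditional fourth moments tends to zero. The cumulative conditional covariances with the increments of $W$ tend to zero.

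Apply this to the array $D_n^{-1}(\mathcal M_J^\alpha,\sum_{I\subset J}\mathcal M_I^\beta)$, over those $J$ that start before $\sigma_K$. By Lemmas 4.1 and 4.3 and [A4], the diagonal blocks of its covariance converge to those of $\Gamma(t\wedge\sigma_K)$.

We have $E_s|\mathcal M_J^\alpha|^4\le C(n_J|\hat\nu_0|^2)^2$. Since $\Gamma$ is continuous and the $\Gamma_n$ are monotone, $\max_Jn_J|\hat\nu_0|^2/A_n\to^p0$. The fourth moment of $\sum_{I\subset J}\mathcal M_I^\beta$ is $O((1+\sqrt n\,h_J)^2)$, and $1+\sqrt n\,\bar h=o(B_n)$. This gives the second condition.

The variable $\mathcal M_J^\alpha$ is orthogonal to the increment of $W$ over $J$, by the first identity in (4.2). On a short block, $\mathsf s_0$ is orthogonal to every $\xi_k$, $\zeta_k$ and $\xi_k^2-1$. On the other blocks, the same holds for the off-diagonal part of $\mathcal M_I^\beta$, while the diagonal part has variance $o(1)$. By the Cauchy–Schwarz inequality, the covariances of the $\beta$ component with $W$ and with the $\alpha$ component vanish in the limit.

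By [A4] and Lemma 4.1, $E_n$ has probability close to one on $\{\sigma_K>1\}$ for large $M$. Proposition 4.1 lets us replace $\mathcal M_n$ by $\mathcal S_n(\theta_*)$. Letting $K\to\infty$ proves the stable convergence.

To prove (1.2), apply Lemma 3.1 to the localized densities of the observations at $\theta_*+rD_n^{-1}u_n$. Take $T=u_n^\star\mathcal S_n(\theta_*)$, $G=u_n^\star\Gamma_n(\theta_*)u_n$ and $E=E_n\cap\{|T|+|G|\le M'\}$. By Proposition 4.1 with $\theta'=\theta_*$, the right side in Lemma 3.1 tends to zero.

For $\theta\to\theta_*$, the total variation distance between the original and localized laws is at most $\epsilon_K+o(1)$, where $\epsilon_K=P[\sup|Z_t|\ge K-1]$. Intersect $E$ with the set on which the two versions of the statistics agree. On this set, the original densities satisfy
$$\int|p_1-p_0e^{T-G/2}|\le2(1+e^{M'})\epsilon_K+o(1).$$
The original $(T,G)$ is tight by the first part of the proof. Let $n\to\infty$, then $M\to\infty$, then $K\to\infty$, and finally $M'\to\infty$. This yields (1.2). ∎

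*Proof of Theorem 2.4.* Let $\theta'$ be deterministic, with $D_n(\theta'-\theta_*)$ bounded. On compact sets of states,
$$\omega_J(\theta')=(1+o(1))\,\omega_J(\theta_*)+o(1)$$
uniformly in $J$. Under (i) this follows from $\sqrt n\,\bar h/\sqrt{A_n}\to0$, and under (ii) from $\gamma\neq0$. We have $|(\log\varphi_i)'(\omega)|\le C/(1+\omega)$. Hence the tightness in [A4] also holds at $\theta'$, and $\Gamma_n(\theta')-\Gamma_n(\theta_*)\to^p0$.

Apply Proposition 4.1 to the pairs $(\theta_*,\theta')$ and $(\theta_*,\theta_*)$, and remove the localization. We obtain
$$\mathcal S_n(\theta')=\mathcal S_n(\theta_*)-\Gamma_n(\theta_*)D_n(\theta'-\theta_*)+o_p(1).$$
With probability close to one, $\tilde\theta_n$ takes one of boundedly many such deterministic values. So we may substitute $\theta'=\tilde\theta_n$; this is Le Cam's discretization device. It follows that
$$D_n(\hat\theta_n-\theta_*)=\Gamma_n^{-1}\mathcal S_n+o_p(1),$$
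which gives the stable limit. By (1.2) and Le Cam's third lemma, $D_n(\hat\theta_n-\theta_*)-u_n$ has the same limit law under $\theta_*+D_n^{-1}u_n$, for every bounded sequence $u_n$. This gives equality in (1.3). ∎

## Appendix

*Proof of Theorem 2.2.* By (3.1), $A_n^0=O(n\wedge m\sqrt n)$. The empirical mean of the $mh_J$ equals $1=\mathsf E\mathsf h$. So the convergence in [B1] extends to continuous functions of linear growth in $\mathsf h$. Along each path the coefficients are continuous, and $\max_J|\hat Z_J-Z_s|\to0$. Fix a small $u>0$.

Let $\lambda=0$. The intervals with $\sqrt n\,h_J>u$ have total length $o(1)$, and hence contain $o(n)$ steps. On the others, $\varphi_0(\omega_J)=1+O(u^2)$. The counting measure of the steps, divided by $n$, tends to Lebesgue measure. This gives $\Gamma^\alpha$.

Let $\lambda>0$. The intervals with $\sqrt n\,h_J\le u$ contain $O(um\sqrt n)=O(uA_n)$ steps. On the others, $N_J\sim nh_J$. So we may replace $N_J$ by $nh_J$. For $\lambda<\infty$, [B1] now gives $\Gamma^\alpha$. For $\lambda=\infty$, use $nh_J\varphi_0(\omega_J)=2\sqrt n\tanh(\omega_J/2)/\kappa$ and $\mathsf h>0$.

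The same computations with $\nu_0$ replaced by $1$ give the tightness in [A4]. For $\lambda<\infty$, the formula for $\Gamma^\beta$ is immediate from [B1]. For $\lambda=\infty$, it follows from $\varphi_1=\omega/2+O(1)$, $\varphi_2=\omega/4+O(1)$ and $m=o(\sqrt n)$. All these arguments apply on each $[0,t]$. ∎

*Proof of Lemma 2.1.* The equidistant case is immediate. For Poisson times, $\bar\Delta=O_p(\log n/n)$ and $\bar h=O_p(\log m/m)$. The local counts in [A2] converge by Chernoff's inequality and a union bound over a fine net of $O(\sqrt n)$ intervals. The law of large numbers gives [B1].

At most $(u+o_p(1))m$ intervals have $h_J\le u/m$. Over the others, $\sum d_J/h_J=O_p(m^2/(nu))=o_p(m)$. Finally, the computation of the preceding proof, with $\varphi_0(\omega_J)$ replaced by $(1+\sqrt n\,h_J)^{-1}$, shows that $A_n^0\asymp n\wedge m\sqrt n$ in probability. ∎

*Proof of Theorem 2.3.* We have $N_J\sim n/m$ uniformly, and [A2] and [A3](i) follow. The limit $\Gamma^\beta$ is obtained as in Theorem 2.2.

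Put $\lambda_n=\sqrt n/m$ and $G_t=(\gamma\sqrt{v/2})(t,Z_t,\theta_*)$. The function $\log\varphi_0$ is Lipschitz. The oscillation of $Z$ over intervals of length $2/m$ is $O_p(\sqrt{\log n/m})=o_p(1/\lambda_n)$. Hence, for continuous $F$,
$$\sum_JN_J\varphi_0(\omega_J)F(s,\hat Z_J)=n\int_0^1\varphi_0(\lambda_n|G_t|)\{F(t,Z_t)+o_p(1)\}\,dt,$$
where the $o_p(1)$ is uniform in $t$.

Let $\mathsf q_t=d\langle G\rangle_t/dt$. By ellipticity and the hypothesis on $\nabla_z\gamma$, it is bounded below on $\{|G_t|\le\epsilon\}$ for some random $\epsilon>0$. The complement of this set contributes $O(1/\lambda_n)$ to the integral. By the occupation formula, the set itself contributes
$$\int_{-\epsilon}^\epsilon\varphi_0(\lambda_n|x|)\int_0^1\frac{F(t,Z_t)}{\mathsf q_t}\,d\mathsf L_t^x\,dx,$$
where $\mathsf L^x$ is the local time of $G$.

The process $G$ spends zero time at $0$, so $\mathsf L^x$ is continuous at $x=0$ [20, Theorem VI.1.7]. The inner integral thus tends to $\int F\,d\mathcal L$ as $x\to0$. Finally,
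$$\int_{-\epsilon}^\epsilon\varphi_0(\lambda_n|x|)\,dx\sim\frac{4\log\lambda_n}{\lambda_n},$$
and this mass concentrates at $0$. Take $F=1$ and $F=\nu_0^{\otimes2}/2$, and argue in the same way on $[0,t]$. ∎

*Proof of Lemma 2.2.* We use least squares twice. Let $\tilde t$ minimize $\sum_i|y_i-F_i(t)|^2$ over a compact convex set containing $t_*$. Then
$$\sum_i|F_i(\tilde t)-F_i(t_*)|^2\le2|\tilde t-t_*|\sup_t\Big|\sum_i\langle\partial F_i(t),y_i-F_i(t_*)\rangle\Big|.\tag{A.1}$$
By Sobolev's inequality, the supremum is controlled by $L^1$ bounds, uniform in $t$, on the same sum with $\partial F_i$ replaced by finitely many of its derivatives. We may localize when proving these bounds.

For $\alpha$, use the $X$-steps within distance $n^{-1/2}$ of the left end $s$ of their $J$. Take $y_k=\chi_k$ and $F_k=c(\tau_{k-1},X_{\tau_{k-1}},Y_s,\alpha)$. As in the proof of Theorem 2.2, the counting measure of these steps, divided by $A_n$, tends to a positive multiple of Lebesgue measure. By [H′], the left side of (A.1) is at least $A_n|\tilde\alpha-\alpha_*|^2/O_p(1)$.

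On the right side, the terms in $\tilde\chi_k$ sum to $O(\sqrt{A_n})$ by (3.2). Each remaining term is $O(n^{-1/4})$ and has conditional mean $O(n^{-1/2})$ given $\mathcal F_s$. Each $J$ has $O(\sqrt n)$ such terms, so they also sum to $O(\sqrt{A_n})$. Hence $\sqrt{A_n}(\tilde\alpha-\alpha_*)$ is tight. After rounding, we may treat $\tilde\alpha$ as a deterministic $\alpha'$.

For $\beta$, fix a large $L$ and use the retained blocks, with $y_I=U_I^{\otimes2}$ and $F_I=\Sigma_I(\hat Z_I,\alpha',\beta)$. Apply Lemma 4.4 with $\theta=\theta_*$ and $\theta'=(\alpha',\beta_*)$, taking for $\mathsf H_I$ the $\beta$-derivatives of $\Sigma_I$ multiplied by a cutoff. It shows that the supremum in (A.1) is $O_p(\sqrt{B_n})$.

The matrix $\Sigma_I$ is an affine function of $(a^{12},a^{22})$. On short and medium blocks this function is uniformly injective, as the covariance of $(\mathsf X(1),\mathsf Y)$ shows. On long blocks under (ii) the same holds on compact sets. Indeed, the covariance of $(\mathsf X(f_1),\mathsf C(e_1))$ determines $c\,\partial_xc+a^{12}\partial_yc$ and $(\nabla_zc)^\star a\nabla_zc$.

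Use the short and medium blocks if $\lambda<\infty$, and the long blocks if $\lambda=\infty$. Their counting measure, divided by $B_n$, asymptotically dominates a positive multiple of Lebesgue measure. By [H′] and (A.1), $\sqrt{B_n}(\tilde\beta-\beta_*)$ is tight. ∎
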